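# Clustering Rate for Degree-Corrected Precision Matrices at Fixed Sample Size

Claude

*Autonomous unpublished manuscript*

## 1 Fixed sample size

### Model

Each of $K$ independent categories provides a matrix $X_k\in\mathbb R^{p\times n}$ with independent $N(0,\Omega_k^{-1})$ columns. As in Hu (2021), the categories fall into $R$ groups $I_r=\{k:z(k)=r\}$, and

$$\Omega_k=\Theta_0+u_k\Theta_{z(k)},\qquad \sum_{k\in I_r}u_k=0\quad\text{for all }r\in[R].$$

Hu (2021) studies exact clustering as $n$ grows. We fix $n\ge1$, $p\ge2$, $R\ge2$ and let $K\to\infty$. Even an oracle rule, built from the true matrices and the degree distribution of each group, then mislabels a fixed fraction of the categories. How quickly do additional categories close the gap to this oracle?

For $n\ge2$ and degrees bounded away from zero and infinity, we show that the gap is at most $K^{-\omega+o(1)}$, where $\omega\in(0,1)$ is a harmonic measure. The exponent is optimal for two groups, and for any number of groups if sufficiently small group proportions are allowed.

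### Notations

1. Let $d=np$ and $\theta=(\Theta_0,\dots,\Theta_R)$. For $x\in\mathbb R^{p\times n}\cong\mathbb R^d$, put $q_r(x)=\frac12\operatorname{tr}(x^\top\Theta_rx)$ and $\bar q=\max_{r\in[R]}q_r$.

2. A category with label $r$ and degree $u$ has density
$$\phi_{r,u}=c_r(u)e^{-q_0-uq_r},\qquad c_r(u)=(2\pi)^{-d/2}\det(\Theta_0+u\Theta_r)^{n/2}.$$

3. Let $\mu_r$ put mass $1/K$ at $u_k$ for each $k\in I_r$. Set $\pi_r=|I_r|/K$, $f_r=\int\phi_{r,u}\,d\mu_r(u)$ and $f=f_{\theta,\mu}=\sum_rf_r$.

4. Apply a rule $\psi:\mathbb R^d\to[R]$ to fresh samples from the same $K$ categories. The expected mislabeled fraction is $1-\int f_{\psi(x)}(x)\,dx$, which the oracle rule $\arg\max_rf_r$ minimizes. With $\varsigma$ ranging over permutations of $[R]$, the excess clustering error and the group size error are
$$\operatorname{Reg}(\psi)=\min_\varsigma\int\Big[\max_rf_r(x)-f_{\varsigma(\psi(x))}(x)\Big]dx,\qquad \operatorname{Err}(\hat\pi)=\min_\varsigma\max_r|\hat\pi_r-\pi_{\varsigma(r)}|.$$

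### Parameter Space

Fix $0<m<L$, $0<\tau_1<\tau_2$, $\delta<1$ and $0<\pi_0<1/R$. Let $E=[-L,-m]\cup[m,L]$, and let $\cos$ refer to the Frobenius inner product. Define

$$\begin{aligned}
\mathcal T=\{\theta:\ &\tau_1I\preceq\Theta_r\preceq\tau_2I\text{ for }0\le r\le R;\\
&\operatorname{tr}\Theta_r=p,\quad \Theta_0-L\Theta_r\succeq\tau_1I,\quad \cos(\Theta_r,\Theta_s)\le\delta\text{ for distinct }r,s\in[R]\},\\
\mathcal U_K=\{(u,z):\ &u\in E^K;\quad |I_r|\ge\pi_0K,\quad \textstyle\sum_{k\in I_r}u_k=0\text{ for }r\in[R]\}.
\end{aligned}$$

The bounds involving $L$ and $\pi_0$ are additions to the space of Hu (2021). We also normalize $\Theta_r$ instead of requiring $\sum_{k\in I_r}u_k^2=1$, which would force $m\to0$ as $K$ grows.

Let $\mathcal M$ consist of the $R$-tuples of positive measures on $E$ with total mass one, $\mu_r(E)\ge\pi_0$ and $\int u\,d\mu_r=0$. It is weakly compact and contains the measures generated by $\mathcal U_K$.

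### Estimator

Let $\mathcal A_K$ be the set of axis-parallel boxes with corners in $K^{-1}\mathbb Z^d\cap[-K,K]^d$. Take a measurable minimizer

$$(\hat\theta,\hat\mu)\in\operatorname*{arg\,min}_{(\theta',\mu')\in\mathcal T\times\mathcal M}\ \max_{Q\in\mathcal A_K}\left|\sqrt{\frac{\#\{k:X_k\in Q\}}K}-\sqrt{\int_Qf_{\theta',\mu'}}\right|.$$

Hats denote quantities computed from $(\hat\theta,\hat\mu)$. Put $\hat\pi_r=\hat\mu_r(E)$ and $\hat\psi=\arg\max_r\hat f_r$.

### Clustering rate

<u>The minimax exponent is a hitting probability of planar Brownian motion.</u>

For $b>L$, let $\omega(b)$ be the probability that Brownian motion in $\mathbb C$, started at $0$, reaches the line $\operatorname{Re}w=-b$ before $E$. Define

$$\beta_r=\min_{x\ne0}\frac{q_0(x)+L\bar q(x)}{2q_r(x)}>L.$$

Let $\beta$ be the second largest of $\beta_1,\dots,\beta_R$, counted with multiplicity, and put $\omega=\omega(\beta)\in(0,1)$.

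**Theorem 1** (Minimax exponents). *Fix $\theta\in\mathcal T$ and $\varepsilon>0$. The following bounds hold for all large $K$.*

*(a) The estimator above, which does not know $\theta$, satisfies*

$$\sup_{\mathcal U_K}\mathbb E\operatorname{Err}(\hat\pi)\le K^{-\omega/2+\varepsilon},\qquad\text{and, if }n\ge2,\qquad\sup_{\mathcal U_K}\mathbb E\operatorname{Reg}(\hat\psi)\le K^{-\omega+\varepsilon}.$$

*(b) Suppose that $R=2$, or that $\pi_0$ is below a positive constant depending on $(\theta,n,m,L)$. Then all estimators $\tilde\pi,\tilde\psi$, including those that know $\theta$, satisfy*

$$\sup_{\mathcal U_K}\mathbb E\operatorname{Err}(\tilde\pi)\ge K^{-\omega/2-\varepsilon},\qquad\sup_{\mathcal U_K}\mathbb E\operatorname{Reg}(\tilde\psi)\ge K^{-\omega-\varepsilon}.$$

**Remark 1.** The Brownian path must reach $|w|=L$ without meeting $E$. The map $w\mapsto(w/L)^2$ and the classical harmonic measure of a radially slit disc give

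$$\omega\le\frac4\pi\arctan\frac mL.$$

For example, if $L=10m$, then under (b) the group sizes cannot be estimated even at rate $K^{-0.07}$. This holds for every fixed $n$ and all angles between the factor matrices. In contrast, Step II of the proof recovers the matrices at rate $K^{-1/2+o(1)}$.

The cause is the common intercept. No category has precision matrix $\Theta_0$, but a signed mixture of admissible degrees can imitate such categories. The imitation can be assigned to either of two groups.

**Remark 2.** Replacing incidental parameters by a mixing distribution goes back to Robbins (1951) and Kiefer and Wolfowitz (1956). For mixtures with nonparametric components, Aragam et al. (2020) prove identifiability and consistency under separation conditions. Chakraborty and Nguyen (2026) treat components on possibly intersecting affine subspaces, observed with additive noise.

The closest sharp result known to us is that of Aragam and Tai (2023). They show that separating two Gaussian location mixtures with disjoint mixing intervals takes $(1/\epsilon)^{\Theta(\log\log(1/\epsilon))}$ samples at accuracy $\epsilon$. Their lower bound also imitates a Gaussian by a signed mixture.

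We borrow the combination of duality and complex analysis from Polyanskiy and Wu (2019), who reduce linear functional estimation for a known kernel to a modulus of continuity. Passing from density error to excess error follows the margin argument for plug-in rules (Audibert and Tsybakov, 2007). To our knowledge, neither exponent in Theorem 1 was previously known.

**Remark 3.** We do not determine the exponent of $\operatorname{Reg}$ when $n=1$, and we make no claim about the cost of computing the estimator.

Both parts use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. Let $F$ be $E$ or a small closed neighborhood $\{\operatorname{dist}(w,E)\le s\}$. Let $h_F(w)$ be the probability that Brownian motion from $w$ reaches $\operatorname{Re}w=-b$ before $F$. Suppose $a$ is bounded and holomorphic on $\{\operatorname{Re}w>-b\}\setminus F$ and continuous up to the finite boundary. If $|a|\le A_1$ on the line and $|a|\le A_2$ on $\partial F$, then

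$$|a(w)|\le A_1^{h_F(w)}A_2^{1-h_F(w)}.\tag{1}$$

The function $h_F$ is continuous at $0$, and $h_F(0)\uparrow\omega(b)$ as $F\downarrow E$. Gambler's ruin gives $\omega(b)\frac{b-L}{b'-L}\le\omega(b')\le\omega(b)$ for $b<b'$, so $\omega(\cdot)$ is continuous and nonincreasing.

*Proof of (a).* Apply Bernstein's inequality and a union bound over the polynomially many boxes of $\mathcal A_K$. With probability at least $1-1/K$, the criterion at the true parameter, and hence at the minimizer, is at most $C\sqrt{\log K/K}$. Every box differs from a box of $\mathcal A_K$, or from the empty set, by a set of probability $O(1/K)$ under all model densities. Thus, with $\eta=C\sqrt{\log K/K}$,

$$\left|\sqrt{\textstyle\int_Qf}-\sqrt{\textstyle\int_Q\hat f}\right|\le\eta\quad\text{for every box }Q.\tag{2}$$

The exceptional event adds at most $1/K$ to either risk. The rest of the argument is deterministic, and applies to any $(\mu,\hat\theta,\hat\mu)$ satisfying (2) with $\eta$ small.

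We work on the ball $B=\{|x|^2\le A\log(1/\eta)\}$, and each estimate holds for every fixed $A$. Write $a\lessapprox a'$ if $a\le C_\varepsilon\eta^{-\varepsilon}a'$ for every $\varepsilon>0$. The constants may depend on $\theta$, $A$ and other fixed quantities, but not on $\eta,x,\mu,\hat\theta,\hat\mu$. In particular, $e^{C|x|}\lessapprox1$ on $B$. So the densities $\phi_{r,u}$, $\hat\phi_{r,u}$ and their mixtures vary by factors $\lessapprox1$ on unit cubes, and each derivative of such a density is $\lessapprox$ the density itself.

**Step I: Derivatives of the mixture**

Put $\rho=\eta\sqrt f+\eta^2$. We show that, for each multi-index $\alpha$,

$$|\partial^\alpha(f-\hat f)|\lessapprox\rho\quad\text{on }B.\tag{3}$$

Applying (2) to a unit cube gives $\hat f\lessapprox f+\eta^2\le C\rho/\eta$. Hence every derivative of $g=f-\hat f$ is $\lessapprox\rho/\eta$. Also, (2) gives $|\int_Qg|\lessapprox\rho(x)$ for boxes $Q\subset x+[0,1]^d$.

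For $N>|\alpha|$ and $h\le1$, Taylor's theorem and the equivalence of norms on polynomials of degree less than $N$ give

$$h^{|\alpha|}|\partial^\alpha g(x)|\le C_N\Big(h^{-d}\sup_{Q\subset x+[0,h]^d}\Big|\int_Qg\Big|+h^N\sup_{x+[0,h]^d}|\nabla^Ng|\Big).$$

The choice $h=\eta^{1/N}$ yields $|\partial^\alpha g|\lessapprox\eta^{-(d+|\alpha|)/N}\rho$. Since $N$ is arbitrary, (3) follows.

**Step II: The matrices**

Label the estimated groups so that $\|\hat\theta-\theta\|$ is minimal. Let $H_j$ be the homogeneous part of degree $2j$ of the Taylor series of $e^{q_0}(f-\hat f)$ at $0$. By (3), $\|H_j\|\lessapprox\eta$ for each $j$. Fix an odd $j>R^2$. We claim that, for small $\eta$,

$$\|\hat\theta-\theta\|\le C(\|H_j\|+\|H_{j+1}\|)\lessapprox\eta.\tag{4}$$

Otherwise there is a sequence with $\eta\to0$, $t=\|\hat\theta-\theta\|>0$ and $\|H_j\|+\|H_{j+1}\|=o(t)$. Compactness and Lemma 1 give $t\to0$. Along a subsequence, $(\hat\theta-\theta)/t\to\dot\theta\ne0$ and $\hat\mu\to\mu^\circ\in\mathcal M$. Let $\dot q_r$ be the quadratic forms of $\dot\theta$, and put $a_{r,l}=\int u^lc_r\,d\mu_r^\circ$. We have

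$$(-1)^jj!\,H_j=\sum_r\int(uq_r)^jc_r\,d\mu_r-\sum_r\int(\hat q_0-q_0+u\hat q_r)^j\hat c_r\,d\hat\mu_r.$$

Reduce modulo $\operatorname{span}\{q_1^j,\dots,q_R^j\}$, divide by $t$ and take the limit. This gives

$$\sum_rq_r^{j-1}(a_{r,j-1}\dot q_0+a_{r,j}\dot q_r)\in\operatorname{span}\{q_1^j,\dots,q_R^j\}.$$

By Lemma 2, $a_{r,j-1}\dot q_0+a_{r,j}\dot q_r\in\mathbb Rq_r$ for each $r$. The same holds with $j+1$ in place of $j$.

Now $j-1$ is even, and $\mu_r^\circ$ charges both halves of $E$. Strict Cauchy–Schwarz therefore gives $a_{r,j-1}a_{r,j+1}>a_{r,j}^2$, so $\dot q_0,\dot q_r\in\mathbb Rq_r$. Since $q_1,q_2$ are not proportional, $\dot q_0=0$. The trace normalization gives $\dot q_r=0$. This contradicts $\dot\theta\ne0$.

**Step III: Separate the groups**

Define

$$d\nu_r=c_r\,d(\mu_r-\hat\mu_r),\qquad g_r(t)=\int e^{-ut}d\nu_r(u),\qquad G=\sum_rg_r(q_r),\qquad W=e^{q_0}\rho.$$

By (4), $\log(\hat\phi_{r,u}/\phi_{r,u})$ is a quadratic polynomial with coefficients $\lessapprox\eta$. Hence $|\partial^\alpha(\hat\phi_{r,u}-\phi_{r,u})|\lessapprox\eta\hat\phi_{r,u}$ on $B$. Integrating against $\hat\mu_r$, and using $\eta\hat f\lessapprox\rho$ and (3), we obtain

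$$|f_r-\hat f_r-e^{-q_0}g_r(q_r)|\lessapprox\rho,\qquad|\partial^\alpha G|\lessapprox W\quad\text{on }B.\tag{5}$$

Since $q_0\ge L\bar q$, both $e^{2q_0}f$ and $W$ are nondecreasing along rays from $0$.

Call a unit vector $y$ *regular* if, for some vector $v$, the numbers $\partial_v\log q_r(y)$, $r\in[R]$, are distinct. Regular vectors are dense in the sphere, because the ratios $q_r/q_s$ are nonconstant rational functions. Let $g_{r,J}$ be $g_r$ minus its Taylor polynomial of degree $J-1$. We claim that, for each regular $y$ and each sufficiently large $J$,

$$|g_{r,J}(q_r(x))|\lessapprox W(x)\quad\text{for }x\in B\text{ on the ray through }y.\tag{6}$$

For $0\le i<R$, put $V_{ir}(\lambda)=q_r(y)^{-\lambda}(\partial_v^iq_r^\lambda)(y)$. This is a polynomial of degree at most $i$, whose coefficient of $\lambda^i$ is $(\partial_v\log q_r(y))^i$. By the Vandermonde formula, $D(\lambda)=\det V(\lambda)$ is a nonzero polynomial.

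Let $\vartheta=t\,d/dt$ and $G_r(t)=g_r(tq_r(y))$. Comparing power series in $t$ gives

$$t^{i/2}(\partial_v^iG)(\sqrt t\,y)=\sum_rV_{ir}(\vartheta)G_r(t).$$

Apply the adjugate of $V(\vartheta)$. The result is $D(\vartheta)G_r=k_r$, where $k_r(s^2)$ is a fixed linear combination of terms $s^l(\partial^\alpha G)(sy)$ with integers $l\ge0$.

Remove the powers below $t^J$ from both sides. This operation commutes with $\vartheta$. By (5), monotonicity of $W$, and Taylor's theorem of order $2J$ in $s$, the new right side is $\lessapprox t^JW(\sqrt t\,y)$.

Take $J$ larger than the real part of every root $\lambda$ of $D$. On entire functions vanishing to order $J$ at zero,

$$(\vartheta-\lambda)^{-1}k(t)=\int_0^1s^{-\lambda-1}k(st)\,ds.$$

This operator preserves the bound $t^JW(\sqrt t\,y)$ up to a constant. Inverting the factors of $D(\vartheta)$ in turn proves (6).

**Step IV: Continue to the intercept**

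We show that, for every integer $l\ge0$,

$$\Big|\int u^l\,d\nu_r\Big|\lessapprox\eta^{\omega(\beta_r)}.\tag{7}$$

Fix $b>\beta_r$. Choose a regular $y$ at which $b_0=(q_0+L\bar q)/(2q_r)$ is less than $b$, and choose $J>l$ for which (6) holds. Parametrize the ray by $t=q_r(x)$. On this ray $q_0\le(2b_0-L)t$, and everywhere $f\le Ce^{-q_0+L\bar q}$. Therefore

$$W\le C\eta e^{b_0t}\big(1+\eta e^{(b_0-L)t}\big).$$

When $\eta e^{(b_0-L)t}\le1$, the point lies in $B$ for a suitable $A$, and we use (6). Otherwise we use the elementary bound $|g_{r,J}(t)|\le Ce^{Lt}$. Together these give $|g_{r,J}(t)|\lessapprox\eta e^{b_0t}$ for all $t\ge0$.

For $\operatorname{Re}w<-L$, direct integration gives

$$\int_0^\infty e^{wt}g_{r,J}(t)\,dt=w^{-J}\Psi(w),\qquad\Psi(w)=\int\frac{u^J}{u-w}\,d\nu_r(u).$$

On the line $\operatorname{Re}w=-b$ we have $|w|=|w+2b|$. So $a(w)=(w+2b)^{-J}\Psi(w)$ satisfies $|a|\lessapprox\eta$ there. To the right of the line, $a$ is holomorphic off $E$ and bounded by a constant outside any fixed neighborhood $F$ of $E$.

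Given $\varepsilon>0$, choose $F$ and then a small circle about $0$ so that $h_F\ge\omega(b)-\varepsilon$ on that circle. By (1) and Cauchy's estimates, each Taylor coefficient of $\Psi$ at $0$ is $\lessapprox\eta^{\omega(b)-\varepsilon}$. The coefficient of $w^{J-1-l}$ is $\int u^l\,d\nu_r$. Letting $\varepsilon\downarrow0$ and $b\downarrow\beta_r$ proves (7).

All groups except possibly one have $\beta_r\le\beta$, so their moments are $\lessapprox\eta^\omega$. By (5) at $x=0$, the polynomial $\sum_rq_r^l\int u^l\,d\nu_r$ has coefficients $\lessapprox\eta$. Hence the moments of the remaining group are also $\lessapprox\eta^\omega$.

**Step V: Combine**

These moments control the Taylor polynomial removed in (6). Thus $|g_r(q_r(x))|\lessapprox\eta^\omega+W(x)$ on each regular ray in $B$.

To cover the other rays, fix a finite $\varepsilon$-net of regular unit vectors. For any $x\in B$, some $x'$ on a ray of the net has $q_r(x')=q_r(x)$ and $|x'-x|\le C\varepsilon|x|$. Then

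$$W(x')\le e^{C\varepsilon|x|^2}W(x)\le\eta^{-CA\varepsilon}W(x).$$

Since $\varepsilon$ is arbitrary, the bound on $g_r(q_r(x))$ holds throughout $B$.

Jensen's inequality and $\int u\,d\mu_r=0$ give $f_r\ge ce^{-q_0}$. As $f$ is bounded, $e^{-q_0}\le C\sqrt f$. Now (5) yields

$$|f_r-\hat f_r|\lessapprox\eta^\omega\sqrt f+\eta^2\quad\text{on }B.\tag{8}$$

Choose $A$ so that all model densities have mass $O(\eta^2)$ outside $B$. Integrating (8) gives $|\hat\pi_r-\pi_r|\lessapprox\eta^\omega$, which proves the first bound in (a).

**Step VI: The decision boundary**

Assume $n\ge2$. Cover $B$ by $\lessapprox1$ unit cubes $Q$, and put

$$f_Q=\sup_Qf,\qquad\Delta_Q=\eta^2+\max_r\sup_Q|f_r-\hat f_r|.$$

If the oracle chooses $r$ and $\hat\psi$ chooses $s\ne r$ at $x\in Q$, then the loss at $x$ is at most $2\Delta_Q$, and $x$ belongs to

$$S=\{x\in Q:f_r\ge f/R,\ |f_r-f_s|\le2\Delta_Q\}.$$

We claim that $\operatorname{vol}(S)\lessapprox\Delta_Q/f_Q$.

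Let $\Lambda\lessapprox1$ bound the factor by which $e^{-q_0}$ and all $\phi_{r,u}$ vary on $Q$. The claim is immediate if $S$ is empty or $\Delta_Q/f_Q\ge1/(4R\Lambda)$. Otherwise $f_r,f_s\ge f_Q/(2R\Lambda^2)$ throughout $Q$. Fix $x_Q\in Q$ and set

$$\Gamma_i(t)=\frac{e^{-q_0(x_Q)}}{f_Q}\int c_i(u)e^{-ut}d\mu_i(u),\qquad i\in\{r,s\}.$$

Then $\Gamma_i''\ge m^2\Gamma_i\ge m^2/(2R\Lambda^3)$ on the interval $q_i(Q)$. On $S$ we have $|\Gamma_r(q_r)-\Gamma_s(q_s)|\le2\Lambda\Delta_Q/f_Q$. By Lemma 3, the image of $S$ under $(q_r,q_s)$ has area $\lessapprox\Delta_Q/f_Q$.

It remains to pass from area to volume. Diagonalize $\Theta_r,\Theta_s$ simultaneously by a linear change of coordinates, and select two rows with different ratios of diagonal entries. Since $n\ge2$, we can select two entries of $x$ in each row. Given all other entries, $(q_r,q_s)$ is an invertible affine function of the two squared radii of these pairs. The squared radius maps planar Lebesgue measure to a multiple of Lebesgue measure on $[0,\infty)$. Hence the image of Lebesgue measure on $Q$ under $(q_r,q_s)$ has density $\lessapprox1$. This proves the claim.

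By (8), each cube contributes $\lessapprox\min(\Delta_Q,\Delta_Q^2/f_Q)\lessapprox\eta^{2\omega}$ to the excess error. The complement of $B$ contributes $O(\eta^2)$. Therefore $\operatorname{Reg}(\hat\psi)\lessapprox\eta^{2\omega}$. □

*Proof of (b).* Label the groups so that $\beta_1,\beta_2\ge\beta$. Fix $b\in(L,\beta)$, and put $\eta=K^{-1/2}$ and $\zeta=\eta^{\omega(b)}$. Note that $\eta=o(\zeta)$ and

$$2bq_r\le\frac b\beta(q_0+L\bar q)\le\frac{2b}\beta q_0,\qquad r=1,2.\tag{9}$$

We prove the lower bounds $c\zeta$ for $\operatorname{Err}$ and $c\zeta^2$ for $\operatorname{Reg}$. Taking $b$ close to $\beta$ then gives (b).

**Step I: Imitate the intercept**

Consider finite real sums $a(w)=\sum_i\alpha_ie^{-wt_i}$ with distinct $t_i\ge0$, normed by $\|a\|_b=\sum_i|\alpha_i|e^{bt_i}$. Since $|a|\le\|a\|_b$ on $\operatorname{Re}w\ge-b$, inequality (1) gives

$$\zeta|a(0)|\le(\eta\|a\|_b)^{\omega(b)}\big(\sup_E|a|\big)^{1-\omega(b)}\le\eta\|a\|_b+\sup_E|a|.$$

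By Hahn–Banach, the functional $(a|_E,a)\mapsto\zeta a(0)$ extends with the same bound to the direct sum of $C(E)$ and the space of these sums. The Riesz theorem then gives a signed measure $\sigma$ on $E$ with $\|\sigma\|\le1$ and $|\int a\,d\sigma-\zeta a(0)|\le\eta\|a\|_b$. In particular,

$$\Big|\int e^{-ut}d\sigma(u)-\zeta\Big|\le\eta e^{bt}\qquad(t\ge0).$$

For $r=1,2$, the measure $d\sigma_r=d\sigma/c_r$ thus has $\|\sigma_r\|\le C$ and

$$\int\phi_{r,u}\,d\sigma_r(u)=e^{-q_0}\big(\zeta+O(\eta e^{bq_r})\big)\quad\text{uniformly in }x.\tag{10}$$

Integrating and using (9) gives $\sigma_r(E)=Z\zeta+O(\eta)$, where $Z=\int e^{-q_0}$.

We also need the first moment. The distributional divergence of the vector field $x/(2q_r)$ is $(d-2)/(2q_r)$ if $d\ge3$, and a multiple of the point mass at $0$ if $d=2$. Subtract the density $q_0/q_r$, and call the resulting locally finite measure $T_r$. Integration by parts gives $\int\phi_{r,u}\,dT_r=u$ for $|u|\le L$. In particular, $\int e^{-q_0}dT_r=0$. Integrating (10) against $T_r$ yields $\int u\,d\sigma_r=O(\eta)$.

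Add masses of size $O(\eta)$ at $\pm L$ so that $\sigma_r(E)=Z\zeta$ and $\int u\,d\sigma_r=0$ exactly. This preserves (10).

**Step II: Two priors satisfying the hard constraint**

For a small fixed $c_0>0$, choose a symmetric probability measure $\kappa$ on $E$ such that $\kappa-c_0(|\sigma_1|+|\sigma_2|)$ is positive and has mass at least $1/4$ at $-L$. Define probability laws on $E\times[R]$ by

$$\Pi^\pm=\frac1R(\kappa\pm c_0\sigma_1,\ \kappa\mp c_0\sigma_2,\ \kappa,\dots,\kappa).$$

Every component has first moment zero. Both induced densities of $X$ are at least $ce^{-q_0+L\bar q}$, and the terms containing $\zeta$ cancel in their difference. By (9) and (10), their $\chi^2$-divergence is at most

$$C\eta^2\int\exp\{-q_0-L\bar q+2b\max(q_1,q_2)\}\,dx\le C/K.\tag{11}$$

Let $\bar u=(m+L)/2$ and $h_r=(\phi_{r,\bar u}+\phi_{r,-\bar u})/2$. The function $e^{q_0}h_r$ is a strictly convex function of $q_r$, and $q_1,q_2$ are functionally independent. So $h_1\ne h_2$. Both integrate to one, so $h_1-h_2$ takes both signs in some open ball $B_0$.

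Choose positive weights $w_r$ with sum one. Take $w_1>w_2$ close enough that $w_1h_1-w_2h_2$ still takes both signs in $B_0$. For $r\ge3$, take $w_r<w_2$ so small that $2w_rh_r\le\min(w_1h_1,w_2h_2)$ on $B_0$. Our condition on $\pi_0$ is $\pi_0<\min_rw_r$. When $R=2$, this can be arranged for every $\pi_0<1/2$.

Let $N=\lfloor\gamma K\rfloor$ for a small fixed $\gamma>0$. Construct the prior $\pm$ as follows.

1. Draw $(u_k,z(k))$, $k\le N$, independently from $\Pi^\pm$.
2. Give the other categories fixed labels, with $K_r=w_r(K-N)+O(1)$ in group $r$, and alternating degrees $\pm\bar u$ within each group.
3. Shift these $K_r$ degrees by the common amount $s_r$ that makes the sum over the whole group zero.

We have $|s_r|\le L(N+1)/K_r$. So for small $\gamma$ and large $K$, both priors are supported on $\mathcal U_K$.

The zero first moments give $\mathbb Es_r^2\le C(N+1)/K_r^2$. Conditionally on the parameters, the Kullback–Leibler divergence between the data with and without the shifts is at most $C\sum_rK_rs_r^2$. Its mean is $O(\gamma)$. Without the shifts, the last $K-N$ categories are independent of the first $N$ and have the same law under both priors. By (11) and Pinsker's inequality, the two actual data laws have total variation distance $O(\sqrt\gamma)$. Choose $\gamma$ so that it is at most $1/2$.

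**Step III: Combine**

For small $\gamma$, group $1$ is always the largest, so $\operatorname{Err}(\tilde\pi)\ge|\max_r\tilde\pi_r-\pi_1|$. The prior means of $\pi_1$ differ by at least $c\zeta$, and its standard deviations are $O(\eta)=o(\zeta)$. Since every test between the priors has total error at least $1/2$, the Bayes risk for $\operatorname{Err}$ is at least $c'\zeta$.

For the excess error, define the deterministic functions

$$\bar f_r=\frac{K_r}Kh_r+\frac N{KR}\int\phi_{r,u}\,d\kappa(u).$$

They are uniformly Lipschitz. Both $\bar f_r$ and every realized $f_r$ are uniformly within $O(\gamma)$ of $w_rh_r$. Decrease $\gamma$ if necessary. Then groups $1,2$ exceed all other groups by a constant on $B_0$. Also, there are fixed balls $B_1,B_2\subset B_0$ of equal radius such that group $i$ exceeds every other group by a constant on $B_i$. These statements hold for both $(f_r)$ and $(\bar f_r)$.

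By (10), under the prior $\pm$,

$$f_1-f_2=\bar f_1-\bar f_2\pm\frac{2c_0N}{KR}\zeta e^{-q_0}+\xi,\qquad\sup_{x\in B_0}\mathbb E\,\xi(x)^2\le C\eta^2.$$

Let $S=\{x\in B_0:|\bar f_1-\bar f_2|\le c_1\zeta\}$ with $c_1>0$ small. Each segment joining a point of $B_1$ to its translate in $B_2$ meets $S$ in length at least $c\zeta$. Hence $\operatorname{vol}(S)\ge c\zeta$. For each $x\in S$, Chebyshev's inequality shows that the best label is $1$ under $+$ and $2$ under $-$, with a lead of at least $c_1\zeta$. This holds with probability $1-o(1)$, uniformly in $x$.

To handle the permutation, relabel $\tilde\psi$ so that, when possible, $1$ is a most frequent value on $B_1$ and $2$ is a most frequent value on $B_2$. This uses only the data and $\theta$. If it is impossible, every permutation has loss bounded below by a constant. If it is possible, every permutation that moves $1$ or $2$ has such a loss. In both cases, for large $K$,

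$$\operatorname{Reg}(\tilde\psi)\ge c_1\zeta\operatorname{vol}\{x\in S:\text{some label leads by }c_1\zeta\text{ at }x,\text{ and }\tilde\psi(x)\text{ differs from it}\}.$$

For fixed $x\in S$, the value $\tilde\psi(x)$ defines a test between the priors. So $x$ lies in the last set with average probability at least $1/4-o(1)$. Fubini's theorem gives Bayes risk at least $c\zeta^2$. □

## 2 Auxiliary lemmas

**Lemma 1** (Identifiability). *If $f_{\theta,\mu}=f_{\theta',\mu'}$ for two elements of $\mathcal T\times\mathcal M$, then they agree up to a permutation of the groups.*

*Proof.* Let $P,P'$ be the induced laws of the precision matrix, and put $d\nu=\det(\Omega)^{n/2}d(P-P')$. Evaluate the densities at matrices with one nonzero column. By uniqueness of Laplace transforms, the image of $\nu$ under $\ell_v(\Omega)=v^\top\Omega v$ is zero for every $v$.

Suppose $\nu\ne0$. Its support is compact and lies in finitely many lines, so its convex hull is a polytope. For generic $v$, the function $\ell_v$ separates the vertices and has a unique minimizer $\Omega_*$ on the support.

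The compact sets $\Theta_0+E\Theta_r$ are disjoint, and so are the sets $\Theta_0'+E\Theta_r'$. Hence, near $\Omega_*$, the support lies in at most two lines. By minimality it lies in two half-lines $\Omega_*+tA_i$, $t\ge0$, with $A_1,A_2$ positive definite and not proportional. If only one half-line is needed, choose the second arbitrarily.

Put $F_i(t)=\nu\{\Omega_*+sA_i:0<s\le t\}$. The vanishing of the image measures gives $\nu\{\Omega_*\}=0$ and

$$F_1\big(y/\ell_{v'}(A_1)\big)+F_2\big(y/\ell_{v'}(A_2)\big)=0$$

for all $v'$ near $v$ and all $y$ in a fixed interval $(0,y_0)$. The ratio $\ell_{v'}(A_1)/\ell_{v'}(A_2)$ fills a nondegenerate interval. Thus $F_2(\lambda t)=-F_1(t)$ for all small $t$ and all $\lambda$ in that interval. So $F_2$ is locally constant on some interval $(0,t_0)$, and it vanishes there because $F_2(0+)=0$. Then $F_1$ also vanishes near zero, contradicting $\Omega_*\in\operatorname{supp}\nu$.

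Therefore $P=P'$. The hard constraint gives $\Theta_0=\int\Omega\,dP=\Theta_0'$. Each support point then determines its degree $u=\operatorname{tr}(\Omega-\Theta_0)/p$ and its factor matrix $(\Omega-\Theta_0)/u$. □

**Lemma 2** (Independence of powers). *If $l\ge R^2$ and $\sum_{r\in[R]}q_r^lb_r=0$ for quadratic forms $b_r$, then every $b_r$ is zero.*

*Proof.* We use the Wronskian argument of Newman and Slater (1979). Restrict to a generic affine line. The nonzero $b_r$ remain nonzero. The $q_r$ become pairwise nonproportional real quadratics without real roots, so they are pairwise coprime.

If some $b_r\ne0$, take a minimal linearly dependent family of the nonzero terms $q_r^lb_r$, of size $t\ge2$. The Wronskians of any $t-1$ of its members are nonzero and proportional to one another. They have degree at most $(t-1)(2l+2)$, and they are divisible by $q_r^{l-t+2}$ for each of the $t$ indices. Hence $2t(l-t+2)\le(t-1)(2l+2)$. This gives $l\le t^2-t-1<R^2$, a contradiction. □

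**Lemma 3** (Near ties of convex functions). *Suppose $\Gamma_1,\Gamma_2$ have second derivatives at least $\alpha>0$ on intervals of length at most $\ell$. For $h>0$, the subset of the product of these intervals where $|\Gamma_1(s)-\Gamma_2(t)|\le h$ has area at most $C(h/\alpha)\log(2+\alpha\ell^2/h)$.*

*Proof.* Partition $\mathbb R$ into intervals of length $h$. Let $a_i,b_i$ be the lengths of their preimages under $\Gamma_1,\Gamma_2$. The area is at most

$$\sum_{|i-j|\le1}a_ib_j\le3\Big(\sum_ia_i^2\sum_jb_j^2\Big)^{1/2}.$$

Strong convexity gives $|\Gamma_1'|^2\ge2\alpha(\Gamma_1-\min\Gamma_1)$. Number the intervals so that the first contains $\min\Gamma_1$. Then $a_i\le C\sqrt{h/(\alpha i)}$ and $\sum_ia_i\le\ell$. For every integer $N\ge2$,

$$\sum_ia_i^2\le C\frac h\alpha\log N+C\ell\sqrt{\frac h{\alpha N}}.$$

Take $N=\lceil2+\alpha\ell^2/h\rceil$, and bound $\sum_jb_j^2$ in the same way. □
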